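\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Alt}{\mathrm{Alt}}

\title{\textbf{Stein's Paradox and the Exact Value of Collaboration in Multi-Agent Stochastic Linear Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommendation systems learn across users without knowing how those users are related. We determine how much this can help in an $N$-user stochastic linear bandit with finitely many context sets, with no model of similarity. For every bounded population in which near-ties are rare, and every growth rate of $N$ with the horizon $T$, we identify the optimal constant in front of $\log T$ in the average regret. One algorithm attains it on all such populations. Three consequences follow. \emph{(i)} Bandits have a Stein paradox: if $N$ is polynomial in $T$, collaboration strictly beats the Lai--Robbins constant on every bounded population whose gaps stay away from zero, however unrelated its members are. \emph{(ii)} With $N\ge T$ users, the algorithm attains the Graves--Lai constant of any structure that such a population has, without being told the structure. \emph{(iii)} With fewer users the gain is only logarithmic: even for identical users, $\log T$ falls to $\log(T/N)$ and no further. We also find the exact price of protecting every individual. Finally, for two arms with a known gap, we prove a non-asymptotic paradox. The single-user minimax algorithm is admissible, but three independent copies of it can be beaten at every parameter.
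\end{abstract}

\section{INTRODUCTION}

A recommendation platform sees feedback from many people whose tastes differ in unknown ways. \citet{gsr} set out to explain why such a platform improves as it grows. They asked for algorithms that gain from whatever structure the population has, without being told about it, and that otherwise match separate learning. They treated clustered users and users close to a common mean, under an assumption on the contexts that makes exploration free. They left open populations that mix the two structures, such as Gaussian mixtures, and they proved no lower bound.

We study their question without a structural model and without free exploration. The answer is a simple rule. Call a preference vector $\lambda$ an \emph{alternative} for a user if it predicts the same rewards for her best arms but recommends different arms. A user who learns alone must collect $\log T$ nats of evidence against every alternative, and the cheapest way to do so determines her regret \citep{lr,gl}. We show that, among $N$ users, the necessary and sufficient amount of evidence against $\lambda$ is, to first order,
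\begin{equation}\label{eq:rule}
\log\Big(T\cdot\max\big\{\text{fraction of users near }\lambda,\ 1/N\big\}\Big).
\end{equation}
The other users help by revealing which tastes are rare. They need not resemble her to do this.

\paragraph{Example Application:} A news site offers two sections. Each reader prefers one of them by a margin $\Delta$, which the site does not know. Readers differ arbitrarily in which section they prefer and, within a bounded range, in how generously they rate. An optimal single-user algorithm has regret $(2/\Delta)\log T$. With $N=T^b$ readers, our algorithm multiplies this by at most $\max\{1-b,1/4\}$. If all readers happen to prefer the same section, the factor is $\max\{1-b,0\}$, and this is optimal.

\section{MAIN CONTRIBUTIONS}

\subsection{Algorithmic: One Algorithm for All Populations}

We propose Audited Multi-agent Linear Bandits (AMLB). It explores thoroughly on a vanishing fraction of the users, estimates from them how common each taste is, and lets everyone collect only the evidence in \eqref{eq:rule}. It needs no number of clusters, separation, rank or prior. Its only tuning parameter $\gamma\in[0,1]$ caps the regret of any individual at $T^{\gamma+o(1)}$.

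\subsection{Theoretical: The Exact Collaborative Gain}

\textbf{For large populations}, Theorem~\ref{thm:upper} bounds the average regret of AMLB by $(\Phi+o(1))\log T$, where $\Phi$ is an average of values of explicit linear programs. Theorem~\ref{thm:lower} shows that $\Phi$ cannot be improved by any algorithm that respects the same cap and always has subpolynomial average regret. The lower bound holds at the given population when it has finitely many types, and after a vanishing perturbation in general. To our knowledge, this is the first exact regret constant for multi-user bandits whose structure is arbitrary and unknown.

\textbf{For a fixed horizon}, Theorem~\ref{thm:three} shows that three unrelated users can already gain from collaboration at every parameter value.

\section{RELATED WORK}

Collaborative bandits have mostly been analyzed one structure at a time. There are results for clusters \citep{bui,club,latent,gsr,pal,li}, for users spread around a common mean \citep{gsr,huang}, and for parametric priors \citep{basu}. For unknown structure, these works give rates rather than optimal constants.

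Exact constants are classical for one user whose parameter set is known \citep{lr,gl}. See \citet{ls17,hao,tirinzoni} for linear models and \citet{gkl} for two arms with a known gap. The pilot, test and fallback steps of AMLB follow the pattern of \citet{ls17} and \citet{dong}. \citet{salomon} showed that tolerating regret $T^\gamma$ multiplies the Lai--Robbins bound by $1-\gamma$, and \citet{chan} found a similar discount when the number of arms grows polynomially. In our setting the discount varies with the alternative, is determined by the population, and has to be learned.

That unrelated problems can be solved better together goes back to \citet{robbins} and \citet{stein}. \citet{brown} treated general location problems, and \citet{gupta} studied pooling in stochastic optimization. Our proof of Theorem~\ref{thm:three} uses Stein's shrinkage field and the admissibility method of \citet{blyth}.

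\section{PROBLEM SETUP}

\textbf{Users and Arms:} In each of $T$ rounds, a \emph{menu} of $K\ge2$ distinct vectors in the unit ball of $\real^d$ is drawn independently from a known finite collection. Every menu has positive, unknown probability, and the vectors of all menus together span $\real^d$. The center chooses a vector $x$ from the menu for each user $i\in[N]$ and observes $\langle\theta_i,x\rangle$ plus independent standard Gaussian noise. A single menu $\{e_1,\dots,e_K\}$ gives the $K$-armed bandit.

A \emph{play} is a menu together with one of its vectors. In inner products we identify a play with its vector. The gap $\Delta_\theta(x)$ is the best mean reward in the menu of $x$ minus $\langle\theta,x\rangle$. A \emph{policy} $\pi$ selects one play from each menu. Let $\Omega_\pi$ be the open convex set of $\theta$ for which $\pi$ is the unique optimal policy, and let $\Omega=\bigcup_\pi\Omega_\pi$. For $\theta\in\Omega$, write $\pi(\theta)$ for the optimal policy.

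\textbf{Performance Metric:} The regret $R_i$ is the expected sum of the gaps of user $i$'s plays, and $\bar R=\frac1N\sum_iR_i$. We write $L=\log T$. Limits are taken along any sequence of horizons $T\to\infty$, with $N=N_T$, and algorithms may depend on $T$ and $N$.

\begin{definition}[$\gamma$-safe algorithm]
Let $\gamma\in[0,1]$. An algorithm is $\gamma$-safe if, for every finite $F\subset\real^d$, we have $\bar R\le T^{o(1)}$ and $\max_iR_i\le T^{\gamma+o(1)}$ uniformly over populations in $F^N$.
\end{definition}

For $N=1$ this is the usual notion of consistency. For $\gamma=1$ the condition on individuals is vacuous. In particular, any algorithm whose average regret is always within a polylogarithmic factor of that of separate copies of UCB is $1$-safe.

\textbf{User Heterogeneity:} The population $(\theta_1,\dots,\theta_N)$ may change with $T$. Let $\nu_T$ be its empirical distribution and let $B(\lambda,\rho)$ denote a closed ball. A sequence of populations has \emph{profile} $(b,\nu,r)$ if $(\log N)/L\to b\in[0,\infty]$, if $\nu_T\to\nu$ weakly, and if, for all $\lambda$,
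\[
r(\lambda)=\lim_{\rho\downarrow0}\liminf_{T}\frac{-\log\nu_T(B(\lambda,\rho))}{L}
=\lim_{\rho\downarrow0}\limsup_{T}\frac{-\log\nu_T(B(\lambda,\rho))}{L}.
\]
Thus a fraction of about $T^{-r(\lambda)}$ of the users lies near $\lambda$. The function $r:\real^d\to[0,\infty]$ is lower semicontinuous. Every bounded sequence of populations has a subsequence with a profile, by a diagonal argument over a countable base of balls.

As in the single-user theory, we must exclude near-ties. Let $\Delta_{\min}(\theta)$ be the smallest positive gap, or $\infty$ if there is none, and put $g(\theta)=\min\{T,1+1/\Delta_{\min}(\theta)\}$.

\begin{definition}[Regular sequence]
A sequence of populations is regular if it is bounded, has a profile, and satisfies
$\frac1N\sum_{i:\theta_i\notin\Theta}g(\theta_i)=o(1/L)$
for some compact $\Theta\subset\Omega$.
\end{definition}

The last condition holds trivially if all users lie in $\Theta$, and it implies $\nu(\Theta)=1$. The algorithm knows neither $\Theta$ nor the profile.

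\section{LARGE POPULATIONS}

For $\theta\in\Omega$ and nonnegative weights $\eta=(\eta_x)$ on the plays, define
\[
\Alt(\theta)=\{\lambda\notin\Omega_{\pi(\theta)}:\langle\lambda-\theta,x\rangle=0\text{ for all }x\in\pi(\theta)\},
\qquad I_\eta(v)=\frac12\sum_x\eta_x\langle v,x\rangle^2 .
\]
For a function $a:\real^d\to[0,1]$, let
\begin{equation}\label{eq:program}
C(\theta;a)=\inf\Big\{\sum_x\eta_x\Delta_\theta(x):\ I_\eta(\lambda-\theta)\ge1-a(\lambda)\text{ for all }\lambda\in\Alt(\theta)\Big\}.
\end{equation}
Only the weights of suboptimal plays matter. The value is finite because $\Alt(\theta)$ is at positive distance from $\theta$. The optimal single-user constant is $c(\theta)=C(\theta;0)$ \citep{hao}. In the $K$-armed bandit it is the Lai--Robbins constant $\sum_{x:\Delta_\theta(x)>0}2/\Delta_\theta(x)$. Given a profile and $\gamma$, set
\begin{equation}\label{eq:phi}
\kappa=\min\{b,\gamma\},\qquad a(\lambda)=\min\{r(\lambda),\kappa\},\qquad
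\Phi=\int C(\theta;a)\,\nu(d\theta).
\end{equation}

\paragraph{Learning Algorithm:} Algorithm~\ref{alg} estimates the fraction of users near $\lambda$ by $w(\lambda)$. Each user then runs the cheapest experiment that rejects every competing $\lambda$ with error probability about $1/(Tw(\lambda))$. Rare tastes are misjudged more often, but few people have them.

\begin{algorithm}[t]
\caption{Audited Multi-agent Linear Bandits (AMLB)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N$, $T$, $\gamma$. Set $\tau=\lceil L^2\rceil$, $h=L^{-1/8}$ and $n=\lfloor\min\{N,T^\gamma\}/L^2\rfloor$.
\STATE \textbf{Pilot.} Each user $i$ plays uniformly random arms for $\lceil\sqrt L\rceil$ rounds. Let $\tilde\theta_i$ be her least-squares estimate and $\pi_i$ an optimal policy for $\tilde\theta_i$.
\STATE \textbf{Audit.} Draw users $j_1,\dots,j_n$ uniformly with replacement. Until round $\tau$ they keep playing at random, while every other user $i$ follows $\pi_i$. Let $\varphi_k$ be the resulting least-squares estimate for $j_k$, and set
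\[
w(\lambda)=\frac{1+\#\{k:\|\varphi_k-\lambda\|\le2h\}}{1+n}.
\]
\FOR{all users $i$ \textbf{in parallel}}
\STATE \textbf{Plan.} Choose integer quotas $m_x\in[\sqrt L,L^{3/2}]$ minimizing $\sum_xm_x\Delta_{\tilde\theta_i}(x)$ subject to
\[
I_m(\varphi-\lambda)\ge\log(Tw(\lambda))+\sqrt L\quad\text{for all }\varphi\in B(\tilde\theta_i,2h),\ \lambda\notin\Omega_{\pi_i}.
\]
If this is infeasible, go to Fallback.
\STATE \textbf{Test.} For $\tau$ rounds, make the first play in the current menu whose quota is unfilled, or follow $\pi_i$ if there is none. Let $\hat\theta_i$ be the least-squares estimate from the quota plays alone.
\STATE \textbf{Commit.} If all quotas are filled and $\|\hat\theta_i-\tilde\theta_i\|\le2h$, follow $\pi_i$ until round $T$.
\STATE \textbf{Fallback.} Otherwise run a fresh copy of $K$-armed UCB for each menu.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Guarantee of AMLB}

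\begin{theorem}\label{thm:upper}
AMLB is $\gamma$-safe, and on every regular sequence of populations
\[
\limsup_T\bar R/\log T\le\Phi .
\]
Moreover, $\max_iR_i=O(T^\gamma+\sqrt{T\log T})$ uniformly over all populations in any fixed ball.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix a $\gamma$-safe algorithm and a regular sequence of populations. By relabeling the users and moving each of them by at most $\rho_T$, where $\rho_T\to0$, one obtains a regular sequence with the same profile on which
\[
\liminf_T\bar R/\log T\ge\Phi .
\]
If all users lie in a fixed finite subset of $\Omega$, relabeling alone suffices.
\end{theorem}

\begin{remark}
The algorithm in Theorem~\ref{thm:lower} may be designed for the given sequence. Relabeling only prevents it from knowing in advance who is who. So, among $\gamma$-safe algorithms, knowing the profile gives no first-order advantage over AMLB.
\end{remark}

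\subsection{Unrelated, Structured and Mixed Populations}

Write $\bar c=\int c\,d\nu$ for the constant of separate optimal learning. Since $0\le a\le\kappa$, we always have
\begin{equation}\label{eq:sandwich}
(1-\kappa)\bar c\le\Phi\le\bar c .
\end{equation}

\begin{corollary}[Stein's paradox]\label{cor:stein}
Suppose all users lie in a compact $\Theta\subset\Omega$, on which the positive gaps lie in $[\Delta_0,\Delta_1]$ with $\Delta_0>0$. Then
\[
\Phi\le\max\{1-\kappa,\ (1+\Delta_0/\Delta_1)^{-2}\}\,\bar c .
\]
In particular, $\Phi<\bar c$ whenever $\kappa>0$ and $\bar c>0$.
\end{corollary}

Let $c_\Theta(\theta)$ be the value of \eqref{eq:program} with $a=0$ and with $\Alt(\theta)$ replaced by $\Alt(\theta)\cap\Theta$. This is the Graves--Lai constant of a learner who is told that her parameter lies in $\Theta$.

\begin{corollary}[Unknown structure]\label{cor:structure}
Suppose all users lie in a compact $\Theta\subset\Omega$. Then
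\[
\Phi\le(1-\kappa)\bar c+\kappa\int c_\Theta\,d\nu .
\]
If $\Alt(\theta)\cap\Theta=\emptyset$ for all $\theta\in\Theta$, then $\Phi=(1-\kappa)\bar c$.
\end{corollary}

\begin{remark}
With $\gamma=1$ and $N\ge T$, AMLB attains the Graves--Lai constant of $\Theta$ without knowing it. The set may be a union of clusters, part of a subspace or of a curved surface, or any other compact subset of $\Omega$.
\end{remark}

\begin{remark}[Clustering and personalization]
The last part of Corollary~\ref{cor:structure} covers users in a ball on which the optimal policy is constant. It also covers finitely many clusters, none of which is an alternative for another. For $\gamma=1$ and $N\le T$, the optimal regret in both cases is $\bar c\log(T/N)+o(\log T)$. So a gain polynomial in $N$, of the kind sought by \citet{gsr}, is impossible here when $\bar c>0$ and $b<1$. If the optimal plays span $\real^d$, exploration is free, $\bar c=0$, and this obstruction disappears.
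\end{remark}

\begin{remark}[Protecting individuals]
By \eqref{eq:sandwich}, there is no gain if every user must have subpolynomial regret. With $\gamma=1/2$, every user keeps the $\tilde O(\sqrt T)$ worst-case guarantee of separate learning. The best possible gain is then a factor of two, and $\sqrt T$ identical users attain it.
\end{remark}

\begin{corollary}[Gaussian mixtures]\label{cor:mixture}
Draw $N=\lfloor T^b\rfloor$ users, $0<b<\infty$, independently from $\sum_lp_l\,\mathcal N(\mu_l,(s/L)I)$. Here $s>0$, the finitely many weights $p_l>0$ and the centers $\mu_l\in\Omega$ are fixed. Along $T=2^j$ the sequence is almost surely regular, with
\[
\Phi=\sum_lp_lC(\mu_l;a),\qquad a(\lambda)=\min\Big\{\kappa,\ \min_l\frac{\|\lambda-\mu_l\|^2}{2s}\Big\}.
\]
For two arms and one component with gap $\Delta$, this gives $\Phi=\frac2\Delta\big(1-\min\{\kappa,\frac{\Delta^2}{2s}\}\big)$.
\end{corollary}

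\section{THREE USERS AND A FIXED HORIZON}

By \eqref{eq:sandwich}, a bounded number of users gains nothing at first order. There can still be an exact gain. Take the single menu $\{e_1,e_2\}$ and the parameter set $\Theta_\Delta=\{\theta\in\real^2:|\langle\theta,e_1-e_2\rangle|=\Delta\}$, with $\Delta>0$ known. Let $R^\star$ be the single-user minimax regret over $\Theta_\Delta$ at horizon $T$.

\begin{theorem}\label{thm:three}
Let $T\ge4$.
\begin{enumerate}
\item[(a)] Some single-user algorithm has regret $R^\star$ at every $\theta\in\Theta_\Delta$. It is admissible: any single-user algorithm with regret at most $R^\star$ everywhere has regret exactly $R^\star$ everywhere.
\item[(b)] For every $N\ge3$, some collaborative algorithm has $\bar R<R^\star$ at every population in $\Theta_\Delta^N$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (a), no algorithm that treats the users separately has property (b). The improvement we construct is small. Each user shares one number, and only the last round is changed. We do not settle the case $N=2$.
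\end{remark}

\section{CONCLUSION}

The first-order value of other users is determined by how rare they show each alternative to be. One algorithm obtains this value for unrelated, clustered, personalized and mixed populations alike. Our large-population results keep the menus fixed as $T$ grows. They do not cover populations dominated by near-ties, such as Gaussian mixtures of constant variance. Those populations, and sharp finite-time bounds, remain open.

\newpage
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:upper}}

Let all users lie in a fixed ball and let $T$ be large. Constants may depend on this ball, on the menu distribution and, where it appears, on $\Theta$. We use two standard facts.

First, $K$-armed UCB tuned for horizon $T$ has regret at most
\[
3\sum_x\Delta(x)+\min\Big\{\sum_{x:\Delta(x)>0}\frac{16L}{\Delta(x)},\ 8\sqrt{KTL}\Big\}
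\]
\citep[Theorems 7.1 and 7.2]{book}. So Fallback costs $O(\min\{Lg(\theta_i),\sqrt{TL}\})$ in conditional expectation.

Second, suppose every play is made at least $m$ times, in an order that does not depend on the rewards. The least-squares error is then Gaussian with covariance $O(1/m)$, so it exceeds $h$ with probability $O(e^{-c_0mh^2})$ for a constant $c_0>0$. By Chernoff's bound, the same holds, with a smaller $c_0$, after $m$ rounds of uniformly random play.

Let $E_1$ be the event that $\|\varphi_k-\theta_{j_k}\|\le h$ for all $k$. Then $\Prob(E_1^c)=O(Te^{-c_0L^{7/4}})=o(1/T)$. Partition the ball into $Q=O(h^{-d})$ cells of diameter at most $h$. The number $Y_q$ of audit draws whose true vector lies in cell $q$ is $\mathrm{Bin}(n,\nu_T(q))$.

\paragraph{Wrong commitments:} Call a commitment of user $i$ \emph{wrong} if $\theta_i\notin\Omega_{\pi_i}$. Any other commitment is followed by zero regret. Let $W_i$ be the expected regret that user $i$ incurs after a wrong commitment.

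\begin{lemma}\label{lem:wrong}
Uniformly over populations in the ball, $\max_iW_i=o(T^\gamma)$ and $\frac1N\sum_iW_i=o(1)$.
\end{lemma}

\begin{proof}
Condition on the first $\tau$ rounds, on the audit draws and on all menus. The test plays are then fixed. If the quotas are filled, $2I_m(\hat\theta_i-\theta_i)$ has law $\chi^2_d$. After a wrong commitment, the planning constraint applies with $\varphi=\hat\theta_i$ and $\lambda=\theta_i$. It gives
\[
I_m(\hat\theta_i-\theta_i)\ge u:=\log(Tw(\theta_i))+\sqrt L .
\]
Here $u\le2L$. Chernoff's bound with parameter $1-1/L$ gives $\Prob(\chi_d^2/2\ge u)\le e^2L^{d/2}e^{-u}$. A wrong commitment costs $O(T)$, so
\[
W_i\le O(L^{d/2}e^{-\sqrt L})\,\E[1/w(\theta_i)].
\]
The first claim follows from $1/w\le1+n\le2T^\gamma$.

If $\theta_i$ lies in cell $q$, then $1/w(\theta_i)\le(1+n)/(1+Y_q)$ on $E_1$. For a binomial variable, $\E[(1+n)/(1+Y_q)]\le1/\nu_T(q)$. Cell $q$ contains a fraction $\nu_T(q)$ of the users, and therefore
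\[
\frac1N\sum_i\E[1/w(\theta_i)]\le Q+(1+n)\Prob(E_1^c)=Q+o(1).
\]
Since $Q$ is polynomial in $L$, the second claim follows.
\end{proof}

The first $2\tau$ rounds cost $O(L^2)$. Hence
\begin{equation}\label{eq:crude}
R_i\le O(L^2)+O(\min\{Lg(\theta_i),\sqrt{TL}\})+W_i .
\end{equation}
The function $g$ is bounded on any finite set, uniformly in $T$. So \eqref{eq:crude} and Lemma~\ref{lem:wrong} prove safety and the worst-case bound.

\paragraph{Cost of the plan:} Now fix a regular sequence. Let $E_2$ be the event that $Y_q\le n\nu_T(q)e^{\sqrt L}$ for all $q$. By Markov's inequality, $\Prob(E_2^c)\le Qe^{-\sqrt L}$. On $E_1\cap E_2$ we have, for all $\lambda$,
\[
w(\lambda)\le\bar w(\lambda):=\min\Big\{1,\ \frac1{1+n}+e^{\sqrt L}\nu_T(B(\lambda,4h))\Big\}.
\]
The function $\bar w$ is deterministic. Since $\log(1+n)/L\to\kappa$, the definition of $r$ gives
\begin{equation}\label{eq:wbar}
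\lambda_T\to\lambda\quad\Longrightarrow\quad
\limsup_T\frac{\log(T\bar w(\lambda_T))+\sqrt L}{L}\le1-a(\lambda).
\end{equation}
Let $v_T(\theta)$ be the supremum, over $\tilde\theta\in B(\theta,h)$, of the value of the planning problem with $\bar w$ in place of $w$. An infeasible problem has value $\infty$.

\begin{lemma}\label{lem:plan}
If $\theta_T\to\theta\in\Omega$ along any subsequence, then $\limsup v_T(\theta_T)/L\le C(\theta;a)$ along it. Also, $C(\cdot\,;a)$ is upper semicontinuous on $\Omega$.
\end{lemma}

\begin{proof}
Let $\eta$ be feasible in \eqref{eq:program} and let $\varepsilon>0$. Take any $\tilde\theta_T\in B(\theta_T,h)$. Eventually $\pi(\tilde\theta_T)=\pi(\theta)$. Set $m_x=\lfloor L^{3/2}\rfloor$ for $x\in\pi(\theta)$ and $m_x=\lceil(\eta_x+\varepsilon)L\rceil$ otherwise. The cost of these quotas, divided by $L$, tends to $\sum_x(\eta_x+\varepsilon)\Delta_\theta(x)$. It suffices to show that they are eventually feasible.

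Suppose not. Along a subsequence, a constraint is violated by some $\varphi_T\to\theta$ and $\lambda_T\notin\Omega_{\pi(\theta)}$. In particular, $I_m(\varphi_T-\lambda_T)\le2L$. All quotas are at least $\varepsilon L$ and the plays span $\real^d$, so $\lambda_T$ is bounded. Pass to a limit $\lambda\notin\Omega_{\pi(\theta)}$. The quotas of order $L^{3/2}$ force $\langle\lambda-\theta,x\rangle=0$ for $x\in\pi(\theta)$. Thus $\lambda\in\Alt(\theta)$, and \eqref{eq:wbar} gives
\begin{equation}\label{eq:contra}
I_\eta(\lambda-\theta)+\frac\varepsilon2\sum_x\langle\lambda-\theta,x\rangle^2\le1-a(\lambda).
\end{equation}
Since $\lambda\ne\theta$, this contradicts the feasibility of $\eta$.

For the second claim, let $\theta_k\to\theta$. The weights $\eta_x+\varepsilon$ are eventually feasible in \eqref{eq:program} at $\theta_k$. Otherwise the violated constraints have a limit point $\lambda\in\Alt(\theta)$, and lower semicontinuity of $a$ gives \eqref{eq:contra} again.
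\end{proof}

By compactness, Lemma~\ref{lem:plan} implies $\sup_\Theta v_T=O(L)$. The conditional distributions $\nu_T(\cdot\mid\Theta)$ converge weakly to $\nu$. By Skorokhod's theorem they are the laws of almost surely convergent random vectors. Lemma~\ref{lem:plan} and the reverse Fatou lemma then give
\begin{equation}\label{eq:fatou}
\limsup_T\frac1L\int_\Theta v_T\,d\nu_T\le\Phi .
\end{equation}

\paragraph{Total regret:} For a user with $\theta_i\in\Theta$, consider the event on which
\begin{itemize}
\item $E_1$ and $E_2$ hold, and $\|\tilde\theta_i-\theta_i\|\le h$;
\item every menu appears at least $KL^{3/2}$ times in rounds $\tau+1,\dots,2\tau$;
\item $\|\hat\theta_i-\theta_i\|\le h$ if the test is completed.
\end{itemize}
This event fails with probability $O(e^{-c_0L^{1/4}})$. Apart from $W_i$, its failure costs $O(L^2)$ in conditional expectation, and so contributes $o(1)$.

On this event $\pi_i=\pi(\theta_i)$, the plan is feasible, and the user commits. The positive gaps are bounded below on $\Theta$, so $\Delta_{\theta_i}(x)\le(1+O(h))\Delta_{\tilde\theta_i}(x)$ for every play. Her test therefore costs at most $(1+O(h))v_T(\theta_i)$, and her pilot costs $O(\sqrt L)$.

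The audit adds $O(n\tau/N)=O(1)$ to the average regret, and wrong commitments add $o(1)$. By \eqref{eq:crude} and regularity, the remaining regret of the users outside $\Theta$ adds
\[
O(L^2)\cdot\frac1N\sum_{i:\theta_i\notin\Theta}g(\theta_i)=o(L).
\]
Together with \eqref{eq:fatou}, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Precede the algorithm by a uniformly random relabeling of the users. The new algorithm is still $\gamma$-safe, and it gives equal regret to users with equal vectors. Its average regret is the mean, over relabelings, of that of the original algorithm. It therefore suffices to prove the bound for the new algorithm.

The next lemma changes a single user into $\lambda$. She then shares her regret with all users already at $\lambda$, so safety limits that regret according to how many they are.

\begin{lemma}\label{lem:evidence}
Consider populations in a fixed finite set. Suppose user $i$ has a fixed vector $\theta\in\Omega$ and regret $O(L)$. Fix $\lambda\in\Alt(\theta)$ for which $\pi(\theta)$ is not optimal, and suppose at least $k=k_T\ge0$ users have vector $\lambda$. Let $L\eta_x$ be the expected number of times user $i$ makes play $x$. Then
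\[
I_\eta(\lambda-\theta)\ge1-\min\Big\{\gamma,\ \frac1L\log\frac N{k+1}\Big\}-o(1).
\]
\end{lemma}

\begin{proof}
Let primes refer to the population in which $\theta_i$ is replaced by $\lambda$. In that population at least $k+1$ users have regret $R_i'$. Safety gives
\[
R_i'\le\min\{T^\gamma,N/(k+1)\}\,T^{o(1)} .
\]
Choose $x\in\pi(\theta)$ with $\Delta_\lambda(x)>0$, and let $p$ be the probability of its menu. Let $E$ be the event that user $i$ makes play $x$ at least $pT/2$ times. Then $\Prob'(E)=O(R_i'/T)$.

If $E$ fails, either the menu appears fewer than $3pT/4$ times, or user $i$ makes at least $pT/4$ plays that are suboptimal for $\theta$. Hence $\Prob(E)\to1$.

Only the rewards of user $i$ differ between the two populations. The chain rule for relative entropy and the data-processing inequality give
\[
L\,I_\eta(\lambda-\theta)=\mathrm{KL}(\Prob\,\|\,\Prob')\ge\Prob(E)\log\frac1{\Prob'(E)}-\log2 .\qedhere
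\]
\end{proof}

\paragraph{Finitely many constraints:} Fix $\varepsilon,\rho>0$. Partition a ball containing all users into finitely many cells of diameter at most $\rho$ with $\nu$-null boundaries, and choose a representative in each. In a cell $q$ with $\nu(q)>0$, choose the representative $\theta^q\in\Theta\cap q$ so that $C(\theta^q;a)$ is at least the $\nu$-average of $C(\cdot\,;a)$ over $q$. Summing over these cells, $\sum_q\nu(q)C(\theta^q;a)\ge\Phi$.

For such a $\theta=\theta^q$, let $\Gamma$ be the compact set of weights on the suboptimal plays whose cost is at most $C(\theta;a)-\varepsilon$. Each $\eta\in\Gamma$ violates the constraint of some $\lambda\in\Alt(\theta)$. If $\lambda\in\Omega$, put $\lambda'=\lambda$. Otherwise put $\lambda'=\theta+(1+s)(\lambda-\theta)$ with $s>0$. In both cases $\lambda'\in\Alt(\theta)$, and $\pi(\theta)$ is not optimal for $\lambda'$. For small enough $s$ and $\zeta>0$,
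\begin{equation}\label{eq:violate}
\|\lambda'-\lambda\|\le\rho/2,\qquad I_\eta(\lambda'-\theta)<1-a(\lambda)-2\zeta .
\end{equation}
The last condition is open in $\eta$. So a finite list of pairs $(\lambda,\lambda')$ and a single $\zeta>0$ serve all $\eta\in\Gamma$ and all cells.

\paragraph{The perturbed population:} For each listed pair, move $k=\lfloor NT^{-r(\lambda)-\zeta}\rfloor$ users from $B(\lambda,\rho/2)$ to $\lambda'$. Here $k=0$ if $r(\lambda)=\infty$. For large $T$, this ball contains at least $NT^{-r(\lambda)-\zeta/2}$ users. The groups can therefore be chosen disjoint, by serving the pairs in increasing order of $k$.

Move every other user to the representative of her cell. The new populations lie in a fixed finite set, and nobody has moved more than $\rho$. The groups contain $o(N)$ users in total, so at least $(\nu(q)-o(1))N$ users sit at $\theta^q$.

Suppose a user at $\theta^q$ has regret at most $(C(\theta^q;a)-\varepsilon)L$ for infinitely many $T$. Her weights $\eta$ lie in $\Gamma$, so along a subsequence they satisfy \eqref{eq:violate} for one listed pair. But $N/(k+1)\le\min\{N,T^{r(\lambda)+\zeta}\}$, and Lemma~\ref{lem:evidence} applied to $\lambda'$ gives
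\[
I_\eta(\lambda'-\theta^q)\ge1-a(\lambda)-\zeta-o(1).
\]
This is a contradiction. Hence $\liminf\bar R/L\ge\Phi-\varepsilon$ on the perturbed populations.

\paragraph{Passing to the limit:} Let $\varepsilon$ and $\rho$ decrease to zero slowly with $T$. Moving all users by $o(1)$ does not change the profile. Users who started in $\Theta$ stay in a compact neighborhood of $\Theta$ inside $\Omega$. The others form a fraction $o(1/L)$, and $g$ is bounded on each finite set that we use. So the sequence stays regular if the decrease is slow enough.

Finally, suppose all users lie in a finite set $F\subset\Omega$. Take the points of $F$ as the cells. If $r(\lambda)<\infty$, then $\lambda'=\lambda\in F$, and at least $k$ users are already there. Nobody has to be moved. \qed

\section{Proofs of the Corollaries}

In Corollaries~\ref{cor:stein} and~\ref{cor:structure}, we have $r=\infty$, and hence $a=\kappa$, outside $\Theta$.

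\paragraph{Corollary~\ref{cor:stein}:} Let $\theta\in\Theta$, let $\eta$ be feasible for $c(\theta)$, and let $\lambda\in\Alt(\theta)\cap\Theta$. In some menu, the best play $x$ for $\theta$ differs from the best play $x'$ for $\lambda$. Put $u=\langle\theta,x-x'\rangle\in(0,\Delta_1]$ and $u'=\langle\lambda,x'-x\rangle\ge\Delta_0$. The two plays tie at $\theta+\frac{u}{u+u'}(\lambda-\theta)$, so this point belongs to $\Alt(\theta)$. Therefore
\[
I_\eta(\lambda-\theta)\ge(1+u'/u)^2\ge(1+\Delta_0/\Delta_1)^2 .
\]
It follows that $\eta$, multiplied by the stated factor, is feasible for $C(\theta;a)$. \qed

\paragraph{Corollary~\ref{cor:structure}:} If $\eta$ is feasible for $c(\theta)$ and $\eta'$ for $c_\Theta(\theta)$, then $(1-\kappa)\eta+\kappa\eta'$ is feasible for $C(\theta;a)$. Under the last hypothesis $c_\Theta=0$, and \eqref{eq:sandwich} gives equality. \qed

\paragraph{Corollary~\ref{cor:mixture}:} Put $J(\lambda)=\min_l\|\lambda-\mu_l\|^2/(2s)$. A ball $U$ has mixture probability $T^{-\inf_UJ+o(1)}$. Each of the following statements fails with probability polynomially small in $T$.
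\begin{itemize}
\item If $\inf_UJ<b$, the number of users in $U$ is $1+o(1)$ times its mean, by Chebyshev's inequality.
\item If $\inf_UJ>b$, then $U$ contains no user, by a union bound. The same holds for the complement of a large ball.
\item The average in the definition of regularity is polynomially small, where $\Theta$ is a union of small closed balls around the centers. Indeed, outside $\Theta$ the density is at most $T^{-c_1}$ times a fixed Gaussian density, for some $c_1>0$. The integral of $g$ against that density is $O(L)$, and Markov's inequality applies.
\end{itemize}
Apply the Borel--Cantelli lemma along $T=2^j$, over a countable base of balls. This gives regularity, with $\nu=\sum_lp_l\delta_{\mu_l}$, with $r=J$ where $J\le b$, and with $r=\infty$ elsewhere.

For two arms, the alternatives raise the worse mean by some $u\ge\Delta$. The constraint $\eta u^2/2\ge1-\min\{\kappa,u^2/(2s)\}$ is tightest at $u=\Delta$. \qed

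\section{Proof of Theorem~\ref{thm:three}}

Notation in this section is local to it. Label the arms $\pm1$ and put $\delta=\Delta/2$. The rewards of a user are
\[
y_t=z+\sigma\delta a_t+\xi_t,
\]
where $a_t$ is the arm played, $z\in\real$ is her baseline and $\sigma\in\{\pm1\}$ is her better arm. Call a single-user rule \emph{invariant} if it sees the rewards only through their differences. The regret of such a rule does not depend on $z$.

\paragraph{The best invariant rule:} Let $\bar y_t$ and $s_t$ be the averages of the first $t$ rewards and arms. The likelihood of the rewards is proportional to
\[
\exp\Big(-\frac12\sum_{u\le t}\big(y_u-\bar y_t-\sigma\delta(a_u-s_t)\big)^2\Big)
\exp\Big(-\frac t2(\bar y_t-z-\sigma\delta s_t)^2\Big).
\]
So under an invariant rule,
\begin{equation}\label{eq:factor}
\bar y_t=z+\sigma\delta s_t+G_t,
\end{equation}
where $G_t\sim\mathcal N(0,1/t)$ is independent of the arms and reward differences up to round $t$.

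Give $\sigma$ the uniform prior, and let $\ell_t$ be its posterior log-odds given those differences. By \eqref{eq:factor}, $y_{t+1}-\bar y_t$ is conditionally $\mathcal N(\sigma\delta(a_{t+1}-s_t),1+1/t)$. Hence, given $\sigma$ and the invariant history, $\ell_{t+1}-\ell_t$ is $\mathcal N(\sigma v/2,v)$ with $v=\Delta^2(a_{t+1}-s_t)^2t/(t+1)$. This variance is positive unless $a_1=\dots=a_{t+1}$.

Backward induction on the two arm counts and $\ell_t$ gives a Bayes-optimal invariant rule $\pi^\star$. Let its first arm be a fair coin, and let it be symmetric under exchange of the arms. Its regret is then a constant $R_0$ on $\Theta_\Delta$.

In a given state, let $D$ be the optimal cost-to-go of playing $+1$ minus that of playing $-1$. When both counts are positive, $D$ is real-analytic in $\ell$, because it is built from logistic functions and Gaussian convolutions of bounded functions. The optimal cost-to-go vanishes as $|\ell|\to\infty$, so $D\to\mp\Delta$ as $\ell\to\pm\infty$. Thus $D$ has finitely many zeros, and playing $\operatorname{sign}\ell$ is strictly optimal when $|\ell|$ is large.

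In round 2 it is strictly optimal to switch arms. To see this, consider a deterministic rule that first switches in round $j\ge3$. It learns nothing before that round. Exchange its plays in rounds 2 and $j$. This preserves the Bayes cost and the law of the state after round $j$. The new rule ignores $\ell_2$ in round 3, although $\ell_2$ has full support, so it is strictly suboptimal. A rule that never switches has the same cost as any other nonadaptive rule, so it is also strictly suboptimal.

Consequently the minimum $D_{\min}$ of $|D|$ over rounds $2,\dots,T$ of $\pi^\star$ is almost surely positive. Couple any invariant rule with $\pi^\star$, using the same $\sigma$, first arm and noise. Its excess Bayes cost $x\ge0$ is the expected sum of $|D|$ over its suboptimal decisions. This is at least $\E[D_{\min};\text{the plays differ}]$. Therefore
\begin{equation}\label{eq:omega}
\Prob(\text{the plays differ})\le\omega(x):=\inf_{u>0}\{\Prob(D_{\min}\le u)+x/u\}.
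\end{equation}
The function $\omega$ is nondecreasing, is at most $1$, and tends to $0$ as $x\downarrow0$.

\paragraph{Part (a):} Take any single-user rule, and let $R(z)$ be its regret averaged over $\sigma$. Fixing the first reward at a value $y$, while keeping the observed differences, turns it into an invariant rule $\pi_y$. Let $X_y$ be the realized regret of $\pi_y$ minus that of $\pi^\star$ in the coupling above. Then $x_y=\E X_y\ge0$.

The variable $U=y_1-z=\sigma\delta a_1+\xi_1$ does not depend on $z$. For $k\ge1$, the substitution $y=z+U$ gives
\[
\int(R(z)-R_0)e^{-|z|/k}\,dz=\int\E\big[X_y\,e^{-|y-U|/k}\big]\,dy .
\]
We have $|e^{-|y-U|/k}-e^{-|y|/k}|\le e^{-|y|/k}e^{|U|}/k$. Also, $|X_y|\le T\Delta$, and $X_y=0$ unless the plays differ. By Cauchy--Schwarz and \eqref{eq:omega}, the right side is at least
\[
\int e^{-|y|/k}\Big(x_y-\frac{C_1}k\sqrt{\omega(x_y)}\Big)dy\ \ge\ -2C_1\sqrt{\omega(C_1/k)}
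\]
for a constant $C_1$. The last step holds because the bracket is nonnegative when $x_y\ge C_1/k$. The lower bound tends to $0$ as $k\to\infty$.

Suppose the rule has regret at most $R_0$ everywhere. Monotone convergence gives $R(z)=R_0$ for almost every $z$, and continuity of the Gaussian model gives it for every $z$. The regret is then $R_0$ for both values of $\sigma$. Hence $R^\star=R_0$, and (a) holds.

\paragraph{Part (b):} All users run $\pi^\star$ independently for $t=T-1\ge3$ rounds. We drop the subscript $t$ and use subscripts for users. Let $s_0=(t-2)/t>0$ and $\beta=\delta s_0$.

The event $\{s=s_0\}$ has positive probability, since it occurs whenever the log-odds are large from round 2 on. It is decided before the reward of round $t$, which adds a nondegenerate Gaussian increment to $\ell$. So under $\sigma$, the law of $\ell$ restricted to this event has density $e^{\sigma\ell/2}f(\ell)$, with $f$ positive and continuous. Define
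\[
F_\pm(u)=\int_0^ue^{\pm\ell/2}f(\ell)\,d\ell .
\]
Then $F_-'(0)>0$ and $F_+(u)-F_-(u)=O(u^2)$. Hence $F_-$ is invertible near $0$, and $F_+\le F_-+C_2F_-^2$ there for a constant $C_2$.

By symmetry, the law of $\sigma\delta s$ does not depend on the parameter. The center draws an independent copy $\zeta_i$ of this variable for each user. For constants $M,\varepsilon>0$ chosen below, let $\psi(y)=y/(M+\|y\|^2)$ on $\real^N$. Let $\bar y=(\bar y_1,\dots,\bar y_N)$, and define thresholds $u_i$ by
\[
F_-(u_i)=-\varepsilon\,\psi_i(\bar y+\zeta_ie_i).
\]
In the last round, a user with $s=s_0$ plays $+1$ if and only if $\ell>u_i$. A user with $s=-s_0$ plays $-1$ if and only if $-\ell>u_i$. Everyone else follows $\pi^\star$, which plays $\operatorname{sign}\ell$.

We compute the regret that user $i$ saves, for either value of $\sigma_i$, by integrating over her $\ell$.
\begin{itemize}
\item On $\{\sigma_is=-s_0\}$, her more frequent arm is the worse one. She saves $\Delta F_-(u_i)$, and $\bar y_i=z_i-\beta+G_i$.
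\item On $\{\sigma_is=s_0\}$, she loses $\Delta F_+(u_i)$, and $\bar y_i=z_i+\beta+G_i$.
\end{itemize}
Let $Z$ be $\bar y$ with its $i$th coordinate replaced by $z_i+G_i+\zeta_i$. By \eqref{eq:factor}, $Z$ is independent of her pair $(s,\ell)$, and it has the law of $\bar y$ for every $i$. Summing over the users gives
\[
\frac{N(R^\star-\bar R)}{\Delta}\ge\E\sum_{i=1}^N\Big[\varepsilon\big(\psi_i(\bar y+\beta e_i)-\psi_i(\bar y-\beta e_i)\big)-C_2\varepsilon^2\psi_i(\bar y+\beta e_i)^2\Big].
\]
Put $H=M+\|y\|^2$. Then $\operatorname{div}\psi=N/H-2\|y\|^2/H^2\ge(N-2)/H$. Moreover $\psi_i^2\le1/H$, and the second derivatives of $\psi$ are $O(H^{-3/2})$. For $M\ge1$, a shift of length at most $\beta$ changes $H$ by a bounded factor. By Taylor's theorem, the sum inside the expectation is at least
\[
\frac\varepsilon H\Big(2\beta(N-2)-\frac{C_3}{\sqrt M}-C_3\varepsilon\Big),
\]
where $H$ is evaluated at $\bar y$ and $C_3$ does not depend on $M$, $\varepsilon$ or the population. For $N\ge3$ this is positive once $M$ is large and $\varepsilon$ is small. Since $|\psi_i|\le1$, a small $\varepsilon$ also keeps the thresholds in the neighborhood of $0$ used above. Hence $\bar R<R^\star$ at every population. \qed

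\end{document}
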